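# Sharp Detection Limits for Peer Effects in Gaussian Fixed-Effects Panels with Persistent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much power is available for testing peer effects in a two-way fixed-effects panel with an unspecified network $A$. The numbers of individuals $n$ and periods $T$ diverge at arbitrary relative rates. We obtain the exact asymptotic minimax power for short-memory Gaussian covariates, i.i.d. Gaussian errors of unknown variance, and stable networks with equal row sums, a negligible common component and vanishing operator norm. The detection boundary for $\|A\|_F^2$ is $n/T$ for serially uncorrelated covariates. It falls to $\min\{n/T,\sqrt{n/T}\}$ when the covariates and the regression index are serially correlated. A feasible test attains the bound and keeps its level under conditional heteroskedasticity. In this model with one covariate, the test of Cai, Li and Guo (2026) can be improved only by a factor smaller than $\sqrt2$ in $\|A\|_F^2$. It cannot be improved at all if the covariate is serially correlated and $n/T\to\infty$. We also show that their consistency theorem does not carry over to weakly dependent covariates: rescaling an irrelevant regressor can change the limiting power from one to zero.

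## 1 Introduction

A researcher who suspects spillovers seldom knows who influences whom. Tests that treat everyone as a potential peer avoid that question, but they must search over about $n^2$ coefficients. To interpret a failure to reject, one needs to know which networks the test could have found, and whether another test could have found weaker ones.

Consider the panel model
$$y_{it}=\sum_{j\ne i}\alpha_{ij}y_{jt}+x_{it}'\beta+\xi_i+\eta_t+\varepsilon_{it},\qquad i\le n,\quad t\le T,\tag{1.1}$$
with $x_{it}\in\mathbb R^p$ and $A=(\alpha_{ij})$. The null hypothesis is $H_0:A=0$. Cai, Li and Guo (2026), henceforth CLG, construct a leverage-adjusted statistic $T_N$ that is asymptotically standard normal under $H_0$ whenever $n\wedge T\to\infty$. For i.i.d. covariates they prove consistency if
$$\|1_n'A\|^2=o(n\|A\|^2),\qquad \sqrt{nT}(n+T)+T\sqrt n\,\|M_nA1_n\|^2=o(T^2\|A\|^2).\tag{1.2}$$
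Here $M_k=I_k-1_k1_k'/k$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. They show that serial dependence in the covariates can raise the order of the variance of their numerator, and they leave consistency in that case open.

We find that such dependence makes the testing problem easier. Let $f_{it}=x_{it}'\beta$, let $\lambda=\operatorname{Var}(f_{it})/\operatorname{Var}(\varepsilon_{it})$, and let $\theta^2=\sum_{h\ne0}\operatorname{Corr}(f_{i0},f_{ih})^2$. In the Gaussian model, over the networks described in the abstract with $\|A\|\ge r$, the largest attainable worst-case power is asymptotically
$$\Phi\Big(\frac{\lambda r^2}{\sqrt2\,n}\sqrt{k_\lambda T^2+\theta^2nT}-z_{1-\alpha}\Big),\qquad k_\lambda=\frac{2(\lambda+2)^2}{\lambda^2+(\lambda+2)^2}\in(1,2).\tag{1.3}$$
For $p=1$, the power of the CLG test is (1.3) with $k_\lambda$ replaced by $1$.

The term $\theta^2nT$ arises because the restricted residual of individual $i$ contains approximately $\sum_j\alpha_{ij}f_{jt}$. It therefore inherits the serial correlation of the peers' covariates. The average residual autocovariance is of order $\|A\|^2/n$, and it can be measured with error $(nT)^{-1/2}$ without locating any link. The same mechanism explains our counterexamples. The CLG statistic weights these autocovariances by those of all the covariates, and the weights can have the wrong sign.

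Our work connects two literatures. The first concerns tests with an unspecified network. Jung and Liu (2026) give an Anderson–Rubin test for long panels, and Boot and Juodis (2026) give a fixed-$T$ test based on sums of pairwise scores. CLG is the closest paper to ours. We are not aware of an earlier minimax lower bound for their testing problem.

The second concerns optimal covariance testing with independent observations. Cai and Ma (2013) and Ramdas, Isenberg, Singh and Wasserman (2016) prove Frobenius-norm lower bounds up to constants when the ratio of dimension to sample size is bounded. Hansen, Ploberger and Tong (2026) derive an exact weighted-power envelope for identity testing in the proportional regime. Our rate $n/T$ is the counterpart of their rates. The second rate, the constant in (1.3) and the range $n/T\to\infty$ lie outside those results. The role of an unknown error variance is familiar from Ingster, Tsybakov and Verzelen (2010).

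The lower bound poses two difficulties. The alternatives must have bounded absolute row and column sums, and they must stay hidden when $n$ is arbitrarily larger than $T$. We hide small groups in a random partition and match the null to the marginal law of one individual. The second moment of the likelihood ratio is then governed by the cycles of a random multigraph. Related permutation calculations appear in the broken-sample literature (Bai and Hsing, 2005; Elimelech and Huleihel, 2024).

Section 2 defines the statistics. Section 3 gives their behavior and the lower bound, Section 4 gives the counterexamples, and Section 5 concludes. The appendices contain the proofs.

## 2 Methodology

Put $N=nT$. A panel variable $a$ is an $n\times T$ array, and $a_i\in\mathbb R^T$ is its $i$th row written as a column. The array of the $l$th covariate is $x^{(l)}$, and $X_i$ is the $T\times p$ covariate matrix of individual $i$. We write $a^*=M_naM_T$, and $K^\circ$ for the matrix $K$ with its diagonal deleted. The Frobenius inner product is $\langle\cdot,\cdot\rangle$.

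In stacked form, let $M=M_T\otimes M_n$ and $X^*=MX$. Let $P$ project onto the columns of $X^*$, and let $R=M-P$. The within estimator under $H_0$ is $\hat\beta$, its residual is $\hat u$, and $\hat f_{it}=x_{it}'\hat\beta$.

### 2.1 The leverage-adjusted statistic

The Gram matrix $ZZ'$ of the peer instruments is block diagonal across individuals, with $i$th block $\sum_{j\ne i}X_jX_j'$. CLG set
$$B_N=R\{ZZ'-\operatorname{Diag}(\tau)\}R,\qquad (R\circ R)\tau=\operatorname{diag}(RZZ'R),$$
where $\circ$ is the entrywise product, and
$$S_N=\hat u'B_N\hat u,\qquad \hat V_N=2\sum_{\ell,\ell'}(B_N)_{\ell\ell'}^2\hat u_\ell^2\hat u_{\ell'}^2,\qquad T_N=S_N/\hat V_N^{1/2}.$$
Their test rejects when $T_N>z_{1-\alpha}$.

### 2.2 A correction for reciprocal links

The product $\hat u_i'y_j^*$ uses the shocks of individual $j$ as well as the covariates. However, it responds to $\alpha_{ij}+\omega\alpha_{ji}$, where $\omega=1/(1+\lambda)$. The combination $\hat u_i'y^*_j-\omega\,\hat u_j'y^*_i$ isolates $\alpha_{ij}$, and we aggregate its squares.

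To center the sum, we apply the leverage adjustment in both dimensions. For $k\ge3$ put
$$\Omega_k=(M_k\circ M_k)^{-1}=\frac k{k-2}\Big\{I_k-\frac{1_k1_k'}{k(k-1)}\Big\},$$
$$\mathcal P_kK=M_k\big[K-\operatorname{Diag}\{\Omega_k\operatorname{diag}(M_kKM_k)\}\big]M_k.$$
Then $\mathcal P_k$ is the orthogonal projection onto matrices whose diagonal, row sums and column sums vanish. On symmetric matrices it is the U-centering of Székely and Rizzo (2014). For four arrays define
$$J_\Omega(a_1,a_2,a_3,a_4)=\langle\mathcal P_T(a_1'a_3),a_2'a_4\rangle-\sum_{i,j}\Omega_{ij}\langle\mathcal P_T(a_{1i}a_{3j}'),a_{2i}a_{4j}'\rangle .$$
This is a leave-out version of $\sum_{i\ne j}(a_{1i}'a_{2j})(a_{3i}'a_{4j})$.

With $\hat\lambda=\|\hat f\|^2/\|\hat u\|^2$ and $\hat\omega=1/(1+\hat\lambda)$, let
$$S_N^*=(1+\hat\omega^2)J_{\Omega_n}(\hat u,y^*,\hat u,y^*)-2\hat\omega J_{\Omega_n}(\hat u,y^*,y^*,\hat u),$$
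$$\hat V_N^*=2(1+\hat\omega^2)^2\Big[\sum_{i,t,s}\{\mathcal P_T(\hat f'\hat f)\}_{ts}^2\hat u_{it}^2\hat u_{is}^2+(k_{\hat\lambda}-1)\frac{\|\hat u\|^4\|\hat f\|^4}{N^2}\Big].$$
The new test rejects when $T_N^*=S_N^*/\hat V_N^{*1/2}>z_{1-\alpha}$. It has no tuning parameter. It is invariant to rescaling of $y$ and to nonsingular linear transformations of the covariates.

## 3 Theory

All limits are taken as $n\wedge T\to\infty$. We first analyze the two statistics without assuming normality, and then bound the power of every test.

### 3.1 Under the null

Write $\sigma^2=\mathbb E\varepsilon_{it}^2$, $\varsigma(h)=\mathbb E\varepsilon_{i0}^2\varepsilon_{ih}^2$, $\Sigma_x=\mathbb Ex_{it}x_{it}'$ and $\gamma_x(h)=\mathbb Ex_{i0}'x_{ih}$. Let $\gamma_f$ and $\gamma_\eta$ be the autocovariance functions of $f$ and $\eta$, and put $\gamma_0=\gamma_f(0)$.

**Assumption 1.** The dimension $p$, the slope $\beta\ne0$ and the following laws are fixed.

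1. The trajectories $(x_{it},\varepsilon_{it})_{t\in\mathbb Z}$ are i.i.d. over $i$, centered and strictly stationary, and $\Sigma_x$ is nonsingular.
2. Given the covariates, the errors are independent and centered, with variance a bounded function of $x_{it}$. Also $\inf_{h\ge1}\varsigma(h)>0$.
3. The process $\eta$ is centered, strictly stationary and independent of the covariates and errors. It may be zero.
4. For each order, the joint cumulants of these processes are absolutely summable over lags.

The last condition requires more moments than CLG do. It holds for Gaussian processes with summable autocovariances, and for geometrically mixing processes with all moments finite.

**Assumption 2.** Either $\mathbb Ex_{i0}x_{ih}'=0$ for all $h\ne0$, and we set $\chi=0$; or neither $\gamma_x$ nor $\gamma_f$ vanishes identically on $h\ne0$, and we set $\chi=1$.

Assumption 2 is automatic when $p=1$. Define $d=T^2+\chi nT$ and
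$$v_N^2=2\sigma^4\operatorname{tr}(\Sigma_x^2)n^2T^2+2n^3T\sum_{h\ne0}\varsigma(h)\gamma_x(h)^2,$$
$$v_N^{*2}=2(1+\omega^2)^2\Big\{k_\lambda\sigma^4\gamma_0^2n^2T^2+n^3T\sum_{h\ne0}\varsigma(h)\gamma_f(h)^2\Big\}.$$
Both are of exact order $n^2d$. Note that $k_\lambda=(1+\omega)^2/(1+\omega^2)$.

**Theorem 1.** *Under $H_0$ and Assumptions 1 and 2, $T_N^*\Rightarrow\mathcal N(0,1)$. This remains true if $\beta$ is multiplied by a deterministic factor tending to one.*

### 3.2 Under the alternative

**Assumption 3.** The matrix $A$ is deterministic and has zero diagonal. Its absolute row and column sums are at most $1-\kappa$, for a fixed $\kappa\in(0,1)$.

Put
$$r=\|A\|,\quad H=(I_n-A)^{-1},\quad b=\frac{\operatorname{tr}(M_nH)}{n-1},\quad \Gamma=M_n(H-bI_n),\quad g=M_nH1_n,$$
$$\Delta_f=\sum_{h\ne0}\gamma_x(h)\gamma_f(h),\qquad \Delta_\eta=\sum_{h\ne0}\gamma_x(h)\gamma_\eta(h),\qquad \ell_N=n\sqrt d+dr^2+\chi nT\|g\|^2.$$

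**Proposition 1.** *Suppose Assumptions 1–3 hold and $T\sqrt n\|g\|^2=o(\ell_N)$. Then*
$$S_N=v_N\zeta_N+T^2\|\Sigma_x\beta\|^2\|\Gamma^\circ\|^2+nT\big(\Delta_f\|\Gamma\|^2+\Delta_\eta\|g\|^2\big)+o_p(\ell_N),$$
*where $\zeta_N\Rightarrow\mathcal N(0,1)$. Moreover $\hat V_N=O_p(v_N^2)$, and $\hat V_N/v_N^2\to_p1$ if $r^2+\|g\|^2=o(n)$.*

Fix a sequence $\rho_N\to0$ with $\rho_N\sqrt{n\wedge T}\to\infty$. Let $\mathcal A_N(r_N)$ consist of the networks that satisfy Assumption 3 and
$$M_nA1_n=0,\qquad \|1_n'A\|^2\le\rho_Nn\|A\|^2,\qquad \|A\|\ge r_N.$$
The first condition says that the row sums are equal, which keeps the time effect additive in the reduced form. The second is the first half of (1.2), and says that the component common to all recipients is negligible. Let $\mathcal A_N^{\rm loc}(r_N)$ be the subset on which $\|A\|_{\rm op}\le\rho_N$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

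*(a) Let $\chi=0$ or $\Delta_f>0$, as is always the case for $p=1$. If $r_N^2\sqrt d/n\to\infty$, then $T_N\to_p\infty$ along every sequence in $\mathcal A_N(r_N)$.*

*(b) Along every sequence in $\mathcal A_N^{\rm loc}(0)$,*
$$T_N=\zeta_N+\mu_N(r)+o_p(1+r^2\sqrt d/n),\qquad T_N^*=\zeta_N^*+\mu_N^*(r)+o_p(1+r^2\sqrt d/n),$$
*where $\zeta_N^*\Rightarrow\mathcal N(0,1)$ and*
$$\mu_N(r)=\frac{r^2(T^2\|\Sigma_x\beta\|^2+nT\Delta_f)}{v_N},\qquad \mu_N^*(r)=\frac{r^2(1+\omega^2)\gamma_0^2(k_\lambda T^2+\theta^2nT)}{v_N^*}.$$

For i.i.d. covariates and equal row sums, part (a) weakens the separation in (1.2) by the factor $\sqrt{n/T}+\sqrt{T/n}$. For homoskedastic errors, part (b) gives
$$\mu_N^*(r)=\frac{\lambda r^2}{\sqrt2\,n}\sqrt{k_\lambda T^2+\theta^2nT},\qquad\text{and, if }p=1,\qquad \mu_N(r)=\frac{\lambda r^2}{\sqrt2\,n}\sqrt{T^2+\theta^2nT}.\tag{3.1}$$

### 3.3 The lower bound

The *Gaussian model* is (1.1) under Assumptions 1 and 2, with Gaussian covariates, errors that are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of them, and zero fixed effects. Admitting other fixed effects as well can only reduce worst-case power. It does not affect $T_N$ or $T_N^*$ on $\mathcal A_N(0)$.

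A sequence of tests $\phi_N$ has *level $\alpha$* if $\limsup\mathbb E\phi_N\le\alpha$ under $A=0$ with slope $b_N\beta$ and error variance $s_N^2\sigma^2$, for all $b_N,s_N\to1$. Thus a test may know the law of the covariates and the direction of $\beta$.

**Theorem 3.** *Consider the Gaussian model, and let $\phi_N$ have level $\alpha\in(0,1)$.*

*(a) If $\mu_N^*(r_N)\to\mu\in[0,\infty)$, then*
$$\limsup\ \inf_{A\in\mathcal A_N^{\rm loc}(r_N)}\mathbb E_A\phi_N\le\Phi(\mu-z_{1-\alpha}).$$
*The test based on $T_N^*$ has level $\alpha$, and its worst-case power converges to the right-hand side.*

*(b) Suppose the individuals form unknown groups of three, with $\alpha_{ij}=a_N>0$ within groups and no other links. If $a_N^4d\to0$, the worst-case power of $\phi_N$ over groupings is at most $\alpha+o(1)$.*

The detection boundary is therefore $\|A\|^2\asymp n/\sqrt d$. Part (b) shows that the rate does not improve even for a linear-in-means model with positive effects. With serially uncorrelated covariates, coefficients of smaller order than $T^{-1/2}$ are undetectable there, however large $n$ is. With one serially correlated covariate and $n\ge T$, the threshold is $(nT)^{-1/4}$.

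**Remark 1 (Room for improvement).** For $p=1$, (3.1) gives
$$\frac{\mu_N^*}{\mu_N}=\Big(\frac{k_\lambda T+\theta^2n}{T+\theta^2n}\Big)^{1/2}<\sqrt2 .$$
By Theorem 3, this is the exact factor by which the squared separation needed by the CLG test can be reduced. It approaches $\sqrt2$ when $\lambda$ and $\theta^2n/T$ are small. It tends to one when $\theta>0$ and $n/T\to\infty$, so the CLG test is then asymptotically minimax. For $p$ i.i.d. standard normal covariates the factor is $\sqrt{pk_\lambda}$.

**Remark 2 (Effect of persistence).** The simulations of CLG point in the direction predicted by Proposition 1. In their homoskedastic positive-network design with $(n,T)=(45,20)$, power rises from 75.6% to 94.4% when i.i.d. covariates are replaced by autoregressive ones.

## 4 Failure of consistency with weakly dependent covariates

The constants $\Delta_f$ and $\Delta_\eta$ in Proposition 1 can be negative. Write $\mathrm{AR}(\varphi)$ for a stationary Gaussian first-order autoregression with coefficient $\varphi$ and unit variance. In both designs below, the errors are i.i.d. $\mathcal N(0,1)$ and all component processes are independent.

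**Theorem 4.** *The following designs satisfy Assumptions 1–3 and (1.2).*

*(a) Let $p=2$, $\beta=(1,0)'$ and $\eta=0$. Let the first covariate be $\mathrm{AR}(-1/2)$, and let the second be $c$ times an $\mathrm{AR}(1/2)$. Let $A$ be one half of the cyclic shift matrix, and let $T/2\le n=o(T^3)$. Then $T_N\to_p+\infty$ if $c=1$, whereas $T_N\to_p-\infty$ if $c=3$.*

*(b) Let $p=1$ and $\beta=1$. Let the covariate be $\mathrm{AR}(1/2)$ and the time effect be $\mathrm{AR}(-1/2)$. For even $n$, take $s\in\{-1,1\}^n$ with $1_n's=0$, and let $A=\operatorname{Diag}(s)(1_n1_n'-I_n)/\{2(n-1)\}$. If $T/n^{3/2}\to\infty$ and $T/n^2\to0$, then $T_N\to_p-\infty$.*

These designs meet every hypothesis of the consistency theorem of CLG (their Theorem 2), except that the covariates satisfy their weak-dependence assumption in place of independence over time. That substitution preserves their null theorem but not consistency. The network in (b) is one of their own examples, and it shows that the failure also occurs in long panels.

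**Remark 3.** A two-sided rejection rule does not restore consistency. Use the processes in (a) with $c^2=25/6$, so that $\Delta_f=-1$. Take $n=T$, and let $A$ be $r/\sqrt n$ times the cyclic shift. Then $\mu_N(r)=0$, so Theorem 2(b) gives $T_N\Rightarrow\mathcal N(0,1)$ for each fixed $r$. By a diagonal argument the same holds for some $r_N\to\infty$, and that sequence satisfies (1.2). Along it, with $r_N$ diverging slowly enough, $T_N^*\to_p\infty$.

## 5 Concluding remarks

An unknown network reveals itself through covariances between individuals and, when covariates persist, through autocovariances within individuals. Formula (1.3) gives the exact contribution of each source in the Gaussian model. The second source relies on serially uncorrelated errors, an assumption we share with CLG.

Our exact constant is restricted to homoskedastic Gaussian errors and to the class $\mathcal A_N^{\rm loc}$. We have not determined the constant for strong links or unequal row sums, nor the gain from adapting to heteroskedasticity.

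## Appendix A. Technical lemmas

Throughout, $\mathcal P=\mathcal P_T$, and constants in $\lesssim$ do not depend on $n$, $T$ or $A$. Stack the covariates, the errors and $\eta$ as the rows of a matrix $W$ of size $\{n(p+1)+1\}\times T$. Let $\Lambda(h)$ be the lag-$h$ covariance of its columns, and put $\Lambda=\Lambda(0)$ and $\Xi=WW'-T\Lambda$. Then
$$\sum_h\|\Lambda(h)\|_{\rm op}\lesssim1,\qquad \sum_{h\ne0}\|\Lambda(h)\|^2\lesssim1+\chi n.\tag{A.1}$$

For a summable sequence $\gamma$, let $\Pi_\gamma$ be the image under $\mathcal P$ of the matrix $(\gamma(t-s))_{t,s}$. The diagonal may be deleted before projecting, and the row and column means of what remains are $O(1/T)$. Hence
$$(\Pi_\gamma)_{ts}=\gamma(t-s)1\{t\ne s\}+O(1/T),\qquad \langle\Pi_\gamma,\Pi_{\tilde\gamma}\rangle=T\sum_{h\ne0}\gamma(h)\tilde\gamma(h)+o(T).\tag{A.2}$$
Also $\Pi_\gamma=0$ if $\gamma$ vanishes off zero. We write $\Pi_x,\Pi_f,\Pi_\eta$ for the three autocovariance functions.

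Wick products of entries of $W$ are defined recursively by $w_I=\sum_{J\subset I}\mathbb E(w_J)\,{:}w_{I\setminus J}{:}$, where $w_I$ is the ordinary product over a list $I$ of entries. The diagram formula (Giraitis and Surgailis, 1986) expresses $\mathbb E\prod_j{:}w_{I_j}{:}$ as a sum of products of joint cumulants. The sum runs over the partitions of the disjoint union of the $I_j$ that have no block inside a single $I_j$.

**Lemma 1.** *For fixed $k$ and $q$, and every deterministic array $c$,*
$$\Big\|\sum c_{\ell_1\dots\ell_k}\,{:}w_{\ell_1}\cdots w_{\ell_k}{:}\Big\|_{L^q}\lesssim\|c\|.$$

*Proof.* Take $q$ even and expand by the diagram formula. A block contributes only if all its variables belong to one individual, or all to $\eta$. Fix the coordinates and lags within each block. One free individual–date index per block remains, and it occurs in at least two of the $q$ copies of $c$. Summing these indices one at a time by Hölder's inequality gives at most $\|c\|^q$. The cumulants are summable over the lags. ∎

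For a matrix $C$, put $G(C)=\mathcal P(W'CW)$, $\bar G(C)=\mathbb EG(C)$ and $\tilde G=G-\bar G$.

**Lemma 2.** *For deterministic $C$ and $D$,*
$$\langle\tilde G(C),\tilde G(D)\rangle=T^2\langle C,\Lambda D\Lambda\rangle+T\langle C,\Lambda D\Xi+\Xi D\Lambda\rangle+O_{L^2}(T\|C\|\|D\|).$$
*Consequently, $\langle G(C),G(D)\rangle$ equals the same two leading terms, plus $\langle\bar G(C),\bar G(D)\rangle$, plus a remainder that is bilinear in $(C,D)$ and is $O_{L^2}(\sqrt d\|C\|\|D\|)$.*

*Proof.* The left side is $\sum C_{a_1a_3}D_{a_2a_4}\mathsf p_{t_1t_2t_3t_4}\,{:}w_1w_3{:}\,{:}w_2w_4{:}$, where $w_j=W_{a_jt_j}$ and
$$\mathsf p_{t_1t_2t_3t_4}=(M_T)_{t_1t_2}(M_T)_{t_3t_4}-\sum_{s,s'}(\Omega_T)_{ss'}(M_T)_{t_1s}(M_T)_{t_3s}(M_T)_{t_2s'}(M_T)_{t_4s'}.$$
The first term is $1\{t_1=t_2,\,t_3=t_4\}+O(1/T)$. The second has bounded absolute sums over any three indices.

Let two or three of the dates move together at fixed lags while the others stay fixed. The sum of $\mathsf p$ along such a line is then $O(1)$, with two exceptions. Moving $t_1=t_2$ adds $T1\{t_3=t_4\}$, and moving $t_3=t_4$ adds $T1\{t_1=t_2\}$.

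Now expand ${:}w_1w_3{:}\,{:}w_2w_4{:}$ in Wick products and apply Lemma 1 to each order.

- The fourth-order term has coefficient norm $\|C\|\|D\|\|\mathsf p\|\le T\|C\|\|D\|$.
- A second-order term contracts one of the pairs $12$, $14$, $23$, $34$ at some lag $h$. Its coefficient is a matrix of norm at most $\|\Lambda(h)\|_{\rm op}\|C\|\|D\|$, tensored with a $T\times T$ matrix of line sums. The two exceptions give the term containing $\Xi$. The rest is $O_{L^2}(T\|C\|\|D\|)$ by (A.1).
- A first-order term contracts three variables of one individual, or of $\eta$. Bounded line sums and summable third cumulants give $O_{L^2}(\sqrt T\|C\|\|D\|)$.
- The constants come from $(12)(34)$, $(14)(23)$ and the fourth cumulant. Each time sum runs over at most $T$ lines, or $T$ points. The total is $T^2\langle C,\Lambda D\Lambda\rangle+O(T\|C\|\|D\|)$.

For the last assertion, (A.1) gives $\|\bar G(C)\|\lesssim\sqrt d\|C\|$, and Lemma 1 gives $\|\langle\bar G(C),\tilde G(D)\rangle\|_{L^2}\lesssim\|\bar G(C)\|\|D\|$. ∎

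Under Assumption 3, $H$ has bounded absolute row and column sums, and $\|H-I_n\|\lesssim r$. In particular, the entries of $g$ are bounded. The matrix $\Gamma$ is the component of $M_n(H-I_n)$ orthogonal to $M_n$. Thus $\|\Gamma\|\lesssim r$, $\operatorname{tr}\Gamma=\langle\Gamma,M_n\rangle=0$ and $|b-1|\lesssim r/\sqrt n$. Below, $o(r)$ for a matrix refers to its Frobenius norm.

**Lemma 3.** *We have $\|g\|\asymp\|M_nA1_n\|$. If $\|1_n'A\|^2=o(nr^2)$, then $\|\Gamma^\circ\|\ge r/4-o(r)$. If also $\|A\|_{\rm op}\to0$, then $\Gamma=A+o(r)$.*

*Proof.* The identity $H+H'-I_n=H'(I_n-A'A)H$ shows that $H_{ii}\ge1/2$ and $\bar h=1_n'H1_n/n\in[1/2,1/\kappa]$. Applying $M_n$ to $(I_n-A)(g+\bar h1_n)=1_n$ gives $(I_n-M_nA)g=\bar hM_nA1_n$. This proves the first claim.

Next, $M_n(H-I_n)=M_nAH=AH+o(r)$. Since $\|M_n^\circ\|\le1$, it follows that $\Gamma^\circ=H^\circ+o(r)$. The off-diagonal part of $(I_n-A)H=I_n$ reads $A(H-H^\circ)=\{(I_n-A)H^\circ\}^\circ$. Hence $r/2\le2\|H^\circ\|$.

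For the last claim, $AH=A+o(r)$ and $|\langle A,M_n\rangle|=|1_n'A1_n|/n=o(r)$. ∎

Write $\langle K,L\rangle_\Omega=\langle K,L\rangle-\operatorname{diag}(K)'\Omega\operatorname{diag}(L)$. For $\Omega=I_n$ this is $\langle K^\circ,L^\circ\rangle$. For $\Omega=\Omega_n$ and matrices with zero row and column sums, it is $\langle\mathcal P_nK,\mathcal P_nL\rangle$.

**Lemma 4.** *Let $\Omega\in\{I_n,\Omega_n\}$ and $a_k=F_kW$ for $k\le4$. Suppose the column of $F_k$ that multiplies $\eta$ is $0$ or $g$, and is $0$ for $k=2,4$. Suppose the other columns form a matrix of bounded operator norm. With $K_{kl}=F_k\Lambda F_l'$, put*
$$\mathcal M=T^2\langle K_{12},K_{34}\rangle_\Omega+T\big\{\langle K_{12},F_3\Xi F_4'\rangle_\Omega+\langle F_1\Xi F_2',K_{34}\rangle_\Omega\big\}+\langle\bar G(F_1'F_3),\bar G(F_2'F_4)\rangle.$$

*(a) If at most one array involves $\eta$, then $J_\Omega(a_1,\dots,a_4)=\mathcal M+O_p(n\sqrt d)$.*

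*(b) Let $a_k^0=F_k^0W$ be combinations of $\varepsilon,x^{(1)},\dots,x^{(p)}$ with bounded scalar coefficients, with $a_1^0=\varepsilon$. Suppose $\|F_k-F_k^0\|\lesssim1+r$ apart from the $\eta$ column. Then*
$$J_\Omega(a_1,\dots,a_4)=J_I(a_1^0,\dots,a_4^0)+\mathcal M+O_p\{\sqrt{nd}\,(1+r+\|g\|^2)\}.$$

*Proof.* Apply Lemma 2 to every inner product in $J_\Omega$. The first has $C=F_1'F_3$ and $D=F_2'F_4$. In the term indexed by $(i,j)$, $C$ and $D$ are outer products of rows of the $F_k$. For such matrices (A.1) gives $\|\bar G(C)\|\lesssim\sqrt T\|C\|$, so we include $\langle\bar G(C),\bar G(D)\rangle$ in the remainder. That remainder is multilinear in four rows of bounded norm, with $L^2$ bound of order $\sqrt d$. The leading terms add up to $\mathcal M$.

We have $\sum_{i,j}|(\Omega-I_n)_{ij}|\lesssim1$. Under (a), $\|F_1'F_3\|$ and $\|F_2'F_4\|$ are $O(\sqrt n)$, which proves (a).

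For (b), the quantity $\mathcal M$ of $J_I(a_1^0,\dots,a_4^0)$ is zero. Indeed its matrices $K_{kl}$ are diagonal, and $\mathbb E(\varepsilon'a_3^0)$ is diagonal. It remains to compare the remainders by multilinearity. For the first inner product, use
$$\|C-C^0\|\lesssim1+r+\|g\|^2,\qquad \|D-D^0\|\lesssim1+r,\qquad \|C^0\|+\|D\|\lesssim\sqrt n .$$
For the others, the row norms of $F_k-F_k^0$ sum to $O\{\sqrt n(1+r+\|g\|)\}$. ∎

## Appendix B. Proofs of Theorems 1 and 2 and Proposition 1

Everything in this appendix is unaffected if $\beta$ is multiplied by a factor tending to one. When treating $S_N^*$ we assume $A\in\mathcal A_N^{\rm loc}(0)$. This class contains $A=0$, and on it $g=0$ and $r^2=o(n)$.

The inequality $2\sqrt{xy}\le x+y$ gives $\sqrt{nd}\,r\le d^{-1/4}\ell_N$ and $T^{3/2}r\le n^{-1/2}\ell_N$. Together with the hypothesis on $g$, this yields
$$\sqrt{nd}\,(1+r+\|g\|^2)+T^{3/2}r(1+\|g\|)=o(\ell_N).\tag{B.1}$$

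**Step 1: Residuals.** Let $u=\Gamma f+M_nH\varepsilon+g\eta'=F_uW$ and $\delta=\hat\beta-b\beta$. Then
$$\hat u=\Big(u-\sum_l\delta_lM_nx^{(l)}\Big)M_T,\qquad \delta=(X^{*\prime}X^*)^{-1}\big(\langle x^{(l)}M_T,u\rangle\big)_{l\le p}.$$
The last inner products have mean zero because $\operatorname{tr}\Gamma=0$. Lemma 1 gives $X^{*\prime}X^*/N\to_p\Sigma_x$ and $\delta=O_p(N^{-1/2})$.

The entries of $X^*$ have bounded moments, so $\min_\ell R_{\ell\ell}\to_p1$. Row $\ell$ of $R\circ R$ has sum $R_{\ell\ell}$ and diagonal entry $R_{\ell\ell}^2$. Hence, with probability tending to one,
$$\|\delta\|\le N^{-1/4},\qquad X^{*\prime}X^*\succeq N\Sigma_x/2,\qquad R\circ R\succeq I_N/2.$$
Moments of estimated quantities are taken on this event. In particular, all moments of $\hat u_{it}$ are bounded.

**Step 2: Variance estimates.** For a fixed symmetric $p\times p$ matrix $\Upsilon$, let $\gamma(h)=\mathbb Ex_{i0}'\Upsilon x_{ih}$ and
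$$K=\mathcal P\Big(\sum_jX_j\Upsilon X_j'\Big)=n\Pi_\gamma+\tilde K,\qquad \mathcal D(\Upsilon)^2=\sum_{i,t,s}K_{ts}^2\hat u_{it}^2\hat u_{is}^2.$$
By Lemma 1, $\|K_{ts}\|_{L^q}\lesssim k_{ts}:=\sqrt n+n|(\Pi_\gamma)_{ts}|$, where
$$\sum_{t,s}k_{ts}^2\lesssim nd,\qquad \max_t\sum_sk_{ts}\lesssim\sqrt{nd}.\tag{B.2}$$
Hölder's inequality gives $\mathcal D(\Upsilon)=O_p(n\sqrt d)$.

Suppose $r^2+\|g\|^2=o(n)$. Write $\varepsilon=F_\varepsilon W$, and let $e_i$ be the norm of row $i$ of $F_u-F_\varepsilon$. Then $\sum_ie_i^2=o(n)$ and $\|\hat u_{it}-\varepsilon_{it}\|_{L^q}\lesssim e_i+T^{-1/4}$. So replacing $\hat u$ by $\varepsilon$ changes $\mathcal D(\Upsilon)$ by $o_p(n\sqrt d)$. Since $\sum_i\varepsilon_{it}^2\varepsilon_{is}^2=n\varsigma(t-s)+O_{L^2}(\sqrt n)$,
$$\mathcal D(\Upsilon)^2=n\sum_{t\ne s}\varsigma(t-s)(n\Pi_\gamma+\tilde K)_{ts}^2+o_p(n^2d).$$

Expand the square. The deterministic part is given by (A.2). The cross term is $O_p(\chi n^{5/2}T^{1/2})=o_p(n^2d)$ by Lemma 1. In the remaining term, $\varsigma$ may be replaced by its limit $\sigma^4$ at cost $o_p(n^2T^2)$, and Lemma 2 gives $\|\tilde K\|^2=nT^2\operatorname{tr}\{(\Upsilon\Sigma_x)^2\}+o_p(nT^2)$. Therefore
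$$\mathcal D(\Upsilon)^2=\sigma^4\operatorname{tr}\{(\Upsilon\Sigma_x)^2\}n^2T^2+n^3T\sum_{h\ne0}\varsigma(h)\gamma(h)^2+o_p(n^2d).\tag{B.3}$$

Here $\hat\beta\to_p\beta$ and $\hat\lambda\to_p\lambda$. Since $\mathcal D$ is a seminorm on a space of fixed dimension, $\mathcal D(\hat\beta\hat\beta')=\mathcal D(\beta\beta')+o_p(n\sqrt d)$. Thus $\hat V_N^*/v_N^{*2}\to_p1$.

**Step 3: Reduction of the CLG statistic.** The linear map taking $ZZ'$ to $B_N$ annihilates diagonal matrices and matrices $L$ with $RLR=0$. We may therefore replace $ZZ'$ by the block diagonal matrix $\mathbf K$ with blocks $K_i=\mathcal P(\sum_{j\ne i}X_jX_j')$. Since $\operatorname{diag}(M\mathbf KM)=0$,
$$B_N=R\{\mathbf K-\operatorname{Diag}(\tilde\tau)\}R,\qquad (R\circ R)\tilde\tau=\operatorname{diag}(\Delta),\qquad \Delta=R\mathbf KR-M\mathbf KM.$$

We have $\Delta=-YX^{*\prime}-X^*Y'$ with $Y=(M-P/2)\mathbf KX^*(X^{*\prime}X^*)^{-1}$. By (B.2), the entries of $\mathbf KX^*$ are $O_{L^q}(\sqrt{nd})$. So are those of $M\mathbf KX^*$ and $P\mathbf KX^*$. Thus the entries of $\Delta$ are $O_{L^q}(\sqrt{nd}/N)$, and $\|\tilde\tau\|=O_p(\sqrt{nd/N})$.

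Cauchy–Schwarz gives $\sum_\ell\tilde\tau_\ell\hat u_\ell^2=O_p(\sqrt{nd})$. Since $R\hat u=\hat u$,
$$S_N=\sum_{l}J_I(\hat u,x^{(l)},\hat u,x^{(l)})+O_p(\sqrt{nd}).\tag{B.4}$$

Next consider the seminorm $\|\operatorname{Diag}(\hat u)L\operatorname{Diag}(\hat u)\|$. It is $O_p(\sqrt{nd})$ for each of the following matrices $L$:

- $\Delta$, by the entrywise bound;
- $R\operatorname{Diag}(\tilde\tau)R$, because $\max_\ell\hat u_\ell^2=O_p(\sqrt N)$;
- $M\mathbf KM-\mathbf K$, by (B.2), because its $(i,j)$ block is $-(K_i+K_j)/n+n^{-2}\sum_lK_l$;
- the block diagonal matrix with blocks $\mathcal P(X_iX_i')$, whose entries have bounded moments.

Hence $\hat V_N^{1/2}=\sqrt2\,\mathcal D(I_p)+O_p(\sqrt{nd})$. With Step 2, this proves the assertions about $\hat V_N$.

**Step 4: Removal of $\delta$.** The form $J_\Omega$ is unchanged when an argument is multiplied on the right by $M_T$. So in $S_N^*$ we may replace $y^*$ by $\tilde y=M_nH(f+\varepsilon)=F_yW$. When $g=0$, we have $M_nH=\Gamma+bM_n$ and $\Gamma M_n=\Gamma$. Therefore
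$$F_u\Lambda F_y'=b^2\sigma^2M_n+b(\gamma_0+\sigma^2)(\Gamma+\omega\Gamma')+(\gamma_0+\sigma^2)\Gamma\Gamma'.\tag{B.5}$$
As $\mathcal P_nM_n=0$, the image of this matrix under $\mathcal P_n$ has norm $O(r)$. For the pair $(u,x^{(l)})$, the corresponding matrix is $(\Sigma_x\beta)_l\Gamma$, whatever $g$ is.

Each form $J_\Omega$ in (B.4) or in $S_N^*$ is a quadratic polynomial in $\delta$. We bound its nonconstant coefficients by Lemma 4(a). In all of them, the middle term of $\mathcal M$ is $O_p(T^{3/2}\sqrt n)$ by Lemma 1.

A linear coefficient retains one copy of $u$, so its first term is $O(T^2\sqrt n\,r)$. In its last term, the factor containing $u$ is $0$ if $u$ is paired with $M_nx^{(l)}$, and is $\|\Gamma\|^2\Pi_f$ if $u$ is paired with $\tilde y$. Both facts follow from $\langle\Gamma,M_n\rangle=0$. The last term is thus $O(dr^2)$. The quadratic coefficients are $O_p(nd)$.

Since $\delta=O_p(N^{-1/2})$, replacing $\hat u$ by $u$ costs
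$$O_p(T^{3/2}r+T+N^{-1/2}\ell_N+d/T)=o_p(\ell_N).$$

**Step 5: The signals.** Let $y^0=f+\varepsilon$ and
$$U_N=\sum_lJ_I(\varepsilon,x^{(l)},\varepsilon,x^{(l)}),\qquad U_N^*=(1+\omega^2)J_I(\varepsilon,y^0,\varepsilon,y^0)-2\omega J_I(\varepsilon,y^0,y^0,\varepsilon).$$
Apply Lemma 4(b). By Lemma 1 and the bounds following (B.5), the middle terms of $\mathcal M$ are $O_p\{T^{3/2}r(1+\|g\|)\}$. They and the remainders are negligible by (B.1).

For $S_N$, the other terms of $\mathcal M$ add up to
$$T^2\|\Sigma_x\beta\|^2\|\Gamma^\circ\|^2+\big\langle\|\Gamma\|^2\Pi_f+\|g\|^2\Pi_\eta,\;n\Pi_x\big\rangle.$$
By (A.2), this gives the expansion in Proposition 1, with $\zeta_N=U_N/v_N$.

For $S_N^*$, each of the two forms is $O_p(\ell_N)$ by Lemma 4(a), so $\hat\omega$ may be replaced by $\omega$. On the local class, $\|\Gamma\|_{\rm op}\to0$ and $M_nAM_n=A+o(r)$. Since $A$ has zero diagonal, $\mathcal P_nA=A+o(r)$. Lemma 3 and (B.5) give
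$$K:=\mathcal P_n(F_u\Lambda F_y')=(\gamma_0+\sigma^2)(A+\omega A')+o(r).$$
The first terms of $\mathcal M$ therefore combine into
$$T^2\|K-\omega K'\|^2=T^2\gamma_0^2(1+\omega)^2r^2\{1+o(1)\}.$$
The last terms combine into
$$\big\{(1+\omega^2)\|\Gamma\|^2\|M_nH\|^2-2\omega\|\Gamma\|^4\big\}\|\Pi_f\|^2=(1+\omega^2)\gamma_0^2\theta^2nTr^2\{1+o(1)\}.$$
Thus $S_N^*=U_N^*+v_N^*\mu_N^*(r)+o_p(\ell_N)$. Put $\zeta_N^*=U_N^*/v_N^*$.

**Step 6: Normality.** We use the martingale method of Hall (1984). Let $w_i$ now denote the trajectory of individual $i$. Both $U_N$ and $U_N^*$ are centered U-statistics in these trajectories, with Hoeffding decomposition $\sum_i\varphi(w_i)+\sum_{j<i}\psi(w_i,w_j)$. The linear kernels are, respectively,
$$(n-1)\varepsilon_i'\Pi_x\varepsilon_i\qquad\text{and}\qquad(n-1)(1+\omega^2)\varepsilon_i'\Pi_f\varepsilon_i.$$
By conditional independence and (A.2), they produce the $n^3T$ terms of $v_N^2$ and $v_N^{*2}$.

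The kernel $\psi$ is a finite combination of terms $\langle\mathcal PQ_i,\tilde Q_j\rangle$, where $Q_i$ and $\tilde Q_j$ are centered outer products of series of one individual. Their covariance operators are bounded by Lemma 1. So the integral operator $\Psi$ with kernel $\psi$ has bounded norm. Lemma 1 also gives $\|\psi\|_{L^4}\lesssim T$.

The complement of $\mathcal P$ has rank at most $3T$, and the means of the outer products have norm $O(\sqrt T)$. Hence $\psi(w_1,w_2)=\|s_{12}\|^2+\|s_{21}\|^2+\text{constant}+O_{L^2}(\sqrt T)$, where, respectively,
$$s_{ij}=\sum_t\varepsilon_{it}x_{jt}\qquad\text{and}\qquad s_{ij}=\sum_t(\varepsilon_{it}y^0_{jt}-\omega y^0_{it}\varepsilon_{jt}).$$
The vector $(s_{12},s_{21})$ is centered and has fourth cumulants $O(T)$. Its covariance is $T\Sigma_s$, with
$$\Sigma_s=\sigma^2I_2\otimes\Sigma_x\qquad\text{and}\qquad\Sigma_s=\sigma^2\gamma_0(1+\omega)\begin{pmatrix}1&-\omega\\-\omega&1\end{pmatrix}.$$
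So $\mathbb E\psi^2\sim2T^2\|\Sigma_s\|^2$, which produces the $n^2T^2$ terms of $v_N^2$ and $v_N^{*2}$.

The martingale differences $\varphi(w_i)+\sum_{j<i}\psi(w_i,w_j)$ have $L^4$ norm $O(\sqrt{nd})$, so Lyapunov's condition holds. Let $\psi_2$ be the kernel of $\Psi^2$. The conditional variances sum to
$$\sum_i\Big\{\mathbb E\varphi^2+2\sum_{j<i}(\Psi\varphi)(w_j)+\sum_{j,l<i}\psi_2(w_j,w_l)\Big\}.$$
The variance of this sum is $O(n^3\mathbb E\varphi^2+n^3\mathbb E\psi^4+n^4\mathbb E\psi^2)=o(n^4d^2)$. The martingale central limit theorem shows that $\zeta_N$ and $\zeta_N^*$ are asymptotically standard normal.

This proves Proposition 1, Theorem 1 and the assertion about $T_N^*$ in Theorem 2(b). The assertions about $T_N$ follow from Proposition 1 and Lemma 3. In Theorem 2(a), the signal is at least a constant times $dr^2\asymp\ell_N$, which dominates $v_N$. ∎

## Appendix C. Proof of Theorem 3

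Fix an odd integer $m\ge3$. Constants in Lemmas 5 and 6 may depend on $m$.

When $m$ divides $n$, split the individuals into groups of size $m$, each indexed by $\mathbb Z_m$. A permutation $\pi$ defines an $m$-regular bipartite multigraph. Each side has one vertex per group, and individual $i$ is an edge from the group of $i$ on the left to the group of $\pi(i)$ on the right. Let $\nu_j$ count its cycles of length $2j$.

**Lemma 5.** *Let $\pi$ be uniform, let $w_j\ge0$, and put $\bar w=\sum_jw_jm^{2j}$. Then*
$$\log\mathbb E\exp\Big(\sum_jw_j\nu_j\Big)\le\sum_jw_j(em)^{2j}e^{4j\bar w}.$$

*Proof.* Put $Y=\sum_jw_j\nu_j$. A potential cycle $S$ of length $2j$ prescribes $2j$ values of $\pi$. There are at most $(nm)^{2j}$ such cycles, each of probability $(n-2j)!/n!\le(e/n)^{2j}$.

The law of $\pi$ given $S$ is obtained from a uniform permutation by at most $2j$ transpositions, which install the prescribed values in turn. A transposition creates two edges, and an edge lies on at most $m^{2l}$ cycles of length $2l$. So a transposition raises $Y$ by at most $2\bar w$. For $0\le s\le1$,
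$$\frac{\mathrm d}{\mathrm ds}\mathbb Ee^{sY}=\sum_jw_j\sum_{|S|=2j}\mathbb P(S)\,\mathbb E(e^{sY}\mid S)\le\mathbb Ee^{sY}\sum_jw_j(em)^{2j}e^{4j\bar w}.$$
Divide by $\mathbb Ee^{sY}$ and integrate over $s$. ∎

Let $(c_j)_{j\in\mathbb Z_m}$ satisfy $c_0=0$ and $\sum_jc_j^2=1$, and let $B=(c_{j-i})_{i,j}$. Let $A$ have $\lfloor n/m\rfloor$ diagonal blocks $aB$, with the remaining individuals isolated. Let $\bar{\mathbb P}$ be the law of the data in the Gaussian model, averaged over all relabelings of the non-isolated individuals.

**Lemma 6.** *Suppose $Ta^2\to\tau_1<\infty$ and $\theta^2nTa^4\to\tau_2<\infty$. There are $b_N,s_N\to1$ with the following property. The likelihood ratio $L$ of $\bar{\mathbb P}$ to the null law $\mathbb P_0$ with slope $b_N\beta$ and error variance $s_N^2\sigma^2$ satisfies*
$$\log\mathbb E_0L^2\to\frac{\lambda^2\tau_2}2+\frac12\sum_{j,l\ne0}(e^{\tau_1q_{jl}}-1),$$
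*where $q_{jl}=\lambda(c_jc_l+c_{-j}c_{-l})+(c_j+c_{-j})(c_l+c_{-l})$.*

*Proof.* **Matching the null.** Scale so that $\sigma=1$. All the likelihood ratios depend on the covariates only through $f$. Rotate the time axis to diagonalize the covariance of $f_i$. The periods become independent, with $f_{it}=\sqrt{\lambda_t}\,\tilde f_{it}$ and $\tilde f_{it}$ standard normal. The $\lambda_t$ are bounded, their average is $\lambda$, and
$$\sum_t(\lambda_t-\lambda)^2=T\lambda^2\theta^2\{1+o(1)\}.$$

Within a group, $H=(I_m-aB)^{-1}$ is circulant. Define
$$b_N=H_{11},\qquad \varrho=\{(H-b_NI_m)(H-b_NI_m)'\}_{11},\qquad s_N^2=(HH')_{11}+\lambda\varrho.$$
Then $b_N$ and $s_N$ are $1+O(a^2)$, and $\varrho=a^2+O(a^3)$.

Under $\mathbb P_0$, the pairs $(\tilde f_{it},(y_{it}-b_Nf_{it})/s_N)$ are i.i.d. standard normal. Under $A$, their joint covariance in period $t$ is $I+C_t$, with $\|C_t\|_{\rm op}=O(a)$. The blocks of the isolated individuals are $O(a^2)$ and contribute a factor $e^{O(Ta^4)}\to1$ to the second moment. We may thus assume that $m$ divides $n$.

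Write $C_t=D_t+O_t$, where $D_t$ collects the $2\times2$ diagonal blocks. By the choice of $b_N$ and $s_N$, every such block equals $\operatorname{Diag}\{0,(\lambda_t-\lambda)\varrho/s_N^2\}$. The matrix $O_t$ links only distinct members of a group. Its block for the pair $(i,i+j)$ is
$$a\begin{pmatrix}0&\sqrt{\lambda_t}\,c_{-j}\\ \sqrt{\lambda_t}\,c_j&c_j+c_{-j}\end{pmatrix}+O(a^2).\tag{C.1}$$

**Expansion.** Let a superscript $\pi$ denote relabeling. Gaussian integration gives
$$\mathbb E_0L^2=\mathbb E_\pi\prod_t\det(I-C_tC_t^\pi)^{-1/2}=\mathbb E_\pi\exp\Big[\sum_t\sum_{k\ge1}\frac{\operatorname{tr}\{(C_tC_t^\pi)^k\}}{2k}\Big].$$
The term $k=1$ is $\frac12\sum_t\operatorname{tr}(D_t^2)+Y_1$, where $Y_1=\frac12\sum_t\operatorname{tr}(O_tO_t^\pi)$. Its first part tends to $\lambda^2\tau_2/2$.

In the terms $k\ge2$, we may replace $C_t$ by $O_t$. If $\theta=0$ this is exact. If $\theta>0$, the total error is $O(nTa^5)=o(1)$, uniformly in $\pi$. Call the resulting sum $Y_2$.

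**Higher-order terms.** Expand $\operatorname{tr}\{(O_tO_t^\pi)^k\}$ over individuals. A nonzero term corresponds to a closed walk of $2k$ edges in the multigraph, in which consecutive edges differ. A forest has no such walk, so the walk contains a cycle of length at most $2k$.

Choose that cycle, the position in the walk of a designated edge of it, and then the other steps. This shows that there are at most $2k\,m^{2k}\sum_{j\le k}\nu_j$ such walks. Each contributes at most $2(Ca)^{2k}$ in absolute value, for a constant $C$. Summing over $k\ge2$ and $t$ gives, for another constant $C'$,
$$|Y_2|\le\sum_{j\ge1}T(C'a^2)^{\max(j,2)}\nu_j.$$
By Lemma 5, $\log\mathbb Ee^{q|Y_2|}=O(Ta^4)\to0$ for each fixed $q>0$. This bound does not involve $n$. In particular, $e^{Y_2}\to1$ in $L^2$.

**Double edges.** Let $N_{jl}$ count the $i$ for which $\pi(i+j)=\pi(i)+l$, with addition taken inside groups. By (C.1),
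$$Y_1=\frac12\sum_{j,l\ne0}\{\tau_1q_{jl}+o(1)\}N_{jl},\qquad N_{jl}=N_{-j,-l}.$$
The variables $N_{jl}$ with $1\le j\le(m-1)/2$ count double edges of distinct types. They converge to independent Poisson variables of mean one, by the factorial-moment argument of Bollobás (1980). Indeed, vertex-disjoint collections of double edges contribute $1+o(1)$ to each joint factorial moment. Every other collection has more edges than vertices, and these contribute $O(1/n)$.

Since $|Y_1|\lesssim\nu_1$, Lemma 5 shows that $e^{Y_1}$ is bounded in $L^2$. Hence $\mathbb Ee^{Y_1+Y_2}$ converges to the corresponding Poisson exponential moment, which is the stated limit. ∎

**Proof of Theorem 3(b).** Take $m=3$, $c_{\pm1}=2^{-1/2}$ and $a=\sqrt2\,a_N$. Then $\tau_1=\tau_2=0$, so $L\to1$ in $L^2(\mathbb P_0)$. The average power, and hence the worst-case power, is at most $\alpha+o(1)$. ∎

**Proof of Theorem 3(a).** The level of $T_N^*$ follows from Theorem 1 and scale invariance. Its worst-case power is at least $\Phi(\mu-z_{1-\alpha})-o(1)$ by Theorem 2(b).

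For the upper bound on power, take $m=4m'+1$ and
$$c_j=\frac{(-1)^j}{\sqrt{2m'(1+\omega^2)}},\qquad c_{-j}=-\omega c_j,\qquad 1\le j\le2m'.$$
Let $a=r_N/(m\lfloor n/m\rfloor)^{1/2}$, which is $O(T^{-1/2})$. Every relabeling of $A$ has norm $r_N$ and zero row and column sums. It therefore eventually belongs to $\mathcal A_N^{\rm loc}(r_N)$.

Passing to subsequences, we may assume that $\tau_1$ and $\tau_2$ exist. They do not depend on $m$, and (3.1) gives $\mu^2=\lambda^2(k_\lambda\tau_1^2+\tau_2)/2$.

Put $c_j^\pm=(c_j\pm c_{-j})/2$. The vectors $c^+$ and $c^-$ are orthogonal, and
$$q_{jl}=2(\lambda+2)c_j^+c_l^++2\lambda c_j^-c_l^-,\qquad \|c^\pm\|^2=\frac{(1\mp\omega)^2}{2(1+\omega^2)},\qquad \lambda+2=\lambda\frac{1+\omega}{1-\omega}.$$
Consequently $\sum q_{jl}=0$, $\sum q_{jl}^2=2\lambda^2k_\lambda$ and $\max|q_{jl}|=O(1/m)$. Lemma 6 yields
$$\lim\mathbb E_0L^2=\exp\{\mu^2+O(1/m)\}.$$

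We finish by approximating $L$ in $L^2$ by a function of the test statistic, a device used in small subgraph conditioning (Janson, 1995). We know that $T_N^*\Rightarrow\mathcal N(0,1)$ under $\mathbb P_0$ and $T_N^*\Rightarrow\mathcal N(\mu,1)$ under $\bar{\mathbb P}$. Let $h(x)=e^{\mu x-\mu^2/2}$ and $h_K=\min(h,K)$, and let $\zeta$ be standard normal. Expanding the square gives
$$\lim\mathbb E_0\{L-h_K(T_N^*)\}^2=e^{\mu^2+O(1/m)}-e^{\mu^2}+\mathbb E\{h(\zeta)-h_K(\zeta)\}^2=:\epsilon_{m,K}^2.$$
With $c=h(z_{1-\alpha})$, we have $\phi_Nh_K\le c\phi_N+(h_K-c)_+$. Therefore
$$\limsup\mathbb E_0(\phi_NL)\le c\alpha+\mathbb E\{h(\zeta)-c\}_++\epsilon_{m,K}=\Phi(\mu-z_{1-\alpha})+\epsilon_{m,K}.$$
The worst-case power is at most the average power $\mathbb E_0(\phi_NL)$. Let $K$ and $m$ tend to infinity. ∎

## Appendix D. Proof of Theorem 4

In (a), $r^2=n/4$, $\|1_n'A\|^2=r^2$ and $g=0$. Thus (1.2) holds when $n=o(T^3)$. We have $\|\Sigma_x\beta\|=1$, $\ell_N\asymp n^2T$, $v_N\asymp n^{3/2}T^{1/2}$ and, by Lemma 3, $\|\Gamma\|^2\asymp n$. Also
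$$\Delta_f=2\sum_{h\ge1}\{4^{-h}+c^2(-4)^{-h}\}=\frac23-\frac{2c^2}5.$$
For $c=1$, the signal in Proposition 1 is at least $\frac4{15}nT\|\Gamma\|^2$. For $c=3$, since $T\le2n$, it is at most $(2-\frac{44}{15})nT\|\Gamma\|^2<0$. In both cases it has the order of $\ell_N$ and dominates $v_N$.

In (b), $r^2\asymp1$, $\|1_n'A\|^2\asymp1/n$ and $\|M_nA1_n\|^2=n/4$. Thus (1.2) holds when $T/n^{3/2}\to\infty$. Lemma 3 gives $\|g\|^2\asymp n$, and $\Delta_\eta=-2/5$. Since $T=o(n^2)$, we have $\ell_N\asymp n^2T$, and Proposition 1 gives
$$S_N=-\tfrac25\,nT\|g\|^2+o_p(n^2T),\qquad \hat V_N^{1/2}=O_p(nT).$$
Hence $T_N\to_p-\infty$. ∎
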